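# A SHORT PROOF OF THE EQUIVALENCE THEOREM FOR RANDOMISED STOPPING RULES

Claude

*Autonomous unpublished manuscript*

### Abstract

In the randomised stopping model of Hobson and Zeng, an agent stops at each event of a Poisson process with a probability determined by the current payoff and a perceived continuation value. Their main theorem says that a stopping time formula, an integral equation and a differential equation characterise the same, unique, value function of linear growth. We give a short proof under their assumptions. The state is exponential Brownian motion with drift below the positive discount rate, and the payoff is continuous, non-negative, of linear growth and zero at the origin. A Lipschitz condition is imposed when the continuation value is the unknown itself. The proof rests on one moment formula and needs no stochastic calculus or derivative estimates. The differential equation holds almost everywhere for Borel stopping rules, and classically for rules which are continuous away from the origin. An example shows that this distinction is necessary.

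*Keywords:* Randomised stopping; Poisson process; resolvent; Neumann series

2020 Mathematics Subject Classification: Primary 60G40; Secondary 60J35

## 1. Introduction

The theory of optimal stopping describes an agent who stops as soon as the available payoff is at least the value of waiting. Real decisions are less predictable, and one response, taken by Strack and Viefers [10], is to let the two values determine only a probability of stopping. Hobson and Zeng [5] develop such a model in continuous time, with decisions taken at the event times of a Poisson process, as in Dupuis and Wang [4]. Their agent may anticipate her own future randomisation, in which case the value function enters the rule which defines it.

The main result of [5], Theorem 3.1, states that three formulations of the value function have the same unique solution. The proof given there, which is the only one we know, consists of four implications and a fixed point argument. The two implications involving the differential equation are the most demanding. Between them they use smoothing by the heat kernel, bounds on derivatives, two localised applications of Itô's formula and several passages to the limit. Our aim is to remove all of these steps.

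There are two observations behind our proof. First, once a candidate value function is given, its stopping probability is a fixed function of the state. Hence the equivalence is a linear question, even when the problem is non-linear. Second, this linear question is settled by the discounted moments of the state at the first Poisson time, which are the reciprocal of a quadratic. The moments of orders zero and one show that the one-step operator has norm less than one. The stopping time formula is then the Neumann series of the integral equation. Partial fractions in the same moment formula show that the operator inverts the differential equation. The four implications thus reduce to two operator inversions, and the same norm bound gives existence and uniqueness.

The ingredients are classical, and our contribution is only the shorter route to the theorem. The contraction used in the non-linear case is that of [5, Proposition A.1], placed on a different space. Evaluating a stationary rule through a geometric series of operators is standard in dynamic programming; see Blackwell [1] and Denardo [3], and Wessels [11] for weighted supremum norms. Our kernel is a multiple of the Green kernel of exponential Brownian motion (Borodin and Salminen [2]), and after normalisation it is the double Pareto density of Reed [9]. Lempa [8] uses resolvents of diffusions to study optimal stopping at Poisson times, and Lange et al [7] treat such problems by fixed point iteration.

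The closest recent work is that of Lange and Ralph [6] on Hunt processes. Their Lemma 6 is the counterpart of our Lemma A.1 for stopping probabilities equal to zero or one. They do not use a differential equation, and their existence proof relies on a monotonicity property which can fail for the rules considered here.

## 2. Problem Specification

We work in the setting of [5, Section 2.1]. Let $W$ be a Brownian motion with respect to a filtration $\mathbb F$, and for $x>0$ let
$$X_t=xY_t,\qquad Y_t=\exp\{\sigma W_t+(\mu-\tfrac12\sigma^2)t\},$$
where $\sigma\neq0$. The generator of $X$ is $\mathcal Lf=\frac12\sigma^2x^2f''+\mu xf'$. The discount rate satisfies $\beta>\max\{\mu,0\}$.

A function $f$ on $(0,\infty)$ has *linear growth* if
$$\|f\|:=\sup_{x>0}\frac{|f(x)|}{1+x}<\infty .$$
With this norm the Borel functions of linear growth form a Banach space, which we denote by $\mathcal H$. Write $\mathbb R_+=[0,\infty)$. The payoff $g:\mathbb R_+\to\mathbb R_+$ is continuous and of linear growth, with $g(0)=0$. An agent who never stops receives nothing.

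Let the $\mathbb F$-stopping times $T_1<T_2<\cdots$ be the event times of a Poisson process of rate $\lambda>0$, and let $U_1,U_2,\dots$ be uniform on $(0,1)$. The Brownian motion, the Poisson process and the $U_n$ are mutually independent. The unconstrained and constrained optimal values are
$$w(x)=\sup_{\tau\in\mathcal T}\mathbb E[e^{-\beta\tau}g(xY_\tau)],\qquad h(x)=\sup_{\tau\in\mathcal T^\lambda}\mathbb E[e^{-\beta\tau}g(xY_\tau)].\tag{1}$$
Here $\mathcal T$ consists of all stopping times, and $\mathcal T^\lambda$ of those which stop only at the times $T_n$. Both functions are finite because $e^{-\beta t}(1+X_t)$ is a non-negative supermartingale. Both are Borel: by Fatou's lemma each expectation in (1) is lower semicontinuous in $x$, and hence so is each supremum.

For a Borel function $p:(0,\infty)\to[0,1]$, the value of accepting each stopping opportunity with probability $p$ is
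$$J_p(x)=\mathbb E^x[e^{-\beta T_N}g(X_{T_N});\,N<\infty],\qquad N=\inf\{n\ge1:U_n\le p(X_{T_n})\}.\tag{2}$$
A *randomised rule* is a Borel map $\Gamma:\mathbb R_+^2\to[0,1]$. An agent whose perceived continuation value is $c$ uses $p=\Gamma(g,c)$. The base case in [5] is $\Gamma(r,s)=r/(r+s)$, with an arbitrary value at the origin.

## 3. The stopping time, integral and differential representations

The unknown is a real-valued Borel function $G$ on $(0,\infty)$, and $c$ is one of $w$, $h$ and $G$. When $c=G$ the unknown must be non-negative, so that $\Gamma(g,G)$ is defined. In each case put
$$p=\Gamma(g,c),\qquad V=pg+(1-p)G.\tag{3}$$
The three formulations of [5] are as follows.

**Problem 1.** (Stopping time formulation.) *Find $G$ such that $G=J_p$.*

**Problem 2.** (Stochastic formulation with feedback.) *Find $G$ of linear growth such that $G(0+)=0$ and*
$$G(x)=\mathbb E^x\left[\int_0^\infty\lambda e^{-(\beta+\lambda)t}V(X_t)\,dt\right],\qquad x>0.\tag{4}$$

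**Problem 3.** (Differential equation formulation.) *Find $G$ of linear growth such that $G(0+)=0$ and*
$$\mathcal LG-\beta G+\lambda p(g-G)=0.\tag{5}$$

A solution of a second order equation such as (5) means a $C^1$ function on $(0,\infty)$ whose derivative is locally absolutely continuous and which satisfies the equation almost everywhere. This includes every twice differentiable solution of (5), since the equation makes its second derivative locally bounded. Section 4 shows that the convention is unavoidable for general $\Gamma$, and makes no difference for the examples in [5].

The case $c=G$ requires the following condition from [5].

**Hypothesis 1.** *The function $\Upsilon(r,s)=\Gamma(r,s)r+(1-\Gamma(r,s))s$ satisfies $|\Upsilon(r,s)-\Upsilon(r,s')|\le|s-s'|$ for all $r,s,s'\ge0$.*

**Theorem 3.1.** (Hobson and Zeng.) *In the setting of Section 2, let $c\in\{w,h,G\}$, and if $c=G$ assume Hypothesis 1. Then each of Problems 1, 2 and 3 has exactly one solution, and the three solutions coincide. If the corresponding $V$ is continuous, then $G$ is $C^2$ and (5) holds at every $x>0$.*

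Appendix A contains the complete proof. The proof also shows that the boundary condition follows from the other requirements, so it does not matter whether it is imposed as a limit or, as in [5], by setting $G(0)=0$.

## 4. Smoothness of the solution

The results of this section are not used in the proof of Theorem 3.1.

### 4.1. Continuous rules

The next result covers the base case, and also the rules $\Gamma(r,s)=F_Z(r-s)$ of [5], where $F_Z$ is the distribution function of a random variable with a density.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1, suppose that $\Gamma$ is continuous on $\mathbb R_+^2\setminus\{(0,0)\}$. Then $G$ is $C^2$ and solves (5) everywhere on $(0,\infty)$.*

*Proof.* If $g\equiv0$ then $G\equiv0$. Otherwise we check that $V$ is continuous, recalling that $G$ is $C^1$. If $c=G$ then $V=\Upsilon(g,G)$, and $\Upsilon$ is continuous even at the origin, since $0\le\Upsilon(r,s)\le r+s$.

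If $c\in\{w,h\}$ then the choice $\tau=T_1$ in (1) shows that $c>0$, so it is enough to prove that $c$ is continuous. As $\mu<\beta$, there is $\theta>1$ with $\frac12\sigma^2\theta(\theta-1)+\mu\theta\le\beta$. Then $e^{-\beta t}(1+Y_t^\theta)$ is a non-negative supermartingale, and (1) gives
$$|c(x)-c(x')|\le2\sup_{y>0}\frac{|g(xy)-g(x'y)|}{1+y^\theta}.$$
The right side tends to zero as $x'\to x$: use the linear growth of $g$ for large $y$, and its uniform continuity on compact sets for the remaining $y$. □

### 4.2. A discontinuous rule

Take $g(x)=x$ and $\Gamma(r,s)=I_{\{r>1\}}$. Hypothesis 1 holds, and $p=I_{(1,\infty)}$ for every choice of $c$. Since $(e^{-\beta T_n}X_{T_n})_{n\ge1}$ is a non-negative supermartingale and $N\ge1$,
$$G(1)\le\mathbb E[e^{-\beta T_1}Y_{T_1}]=\frac{\lambda}{\lambda+\beta-\mu}<1.$$
By (5),
$$G''(1-)-G''(1+)=\frac{2\lambda}{\sigma^2}(1-G(1))>0,$$
so $G$ is not twice differentiable at $1$. By uniqueness, Problem 3 has no twice differentiable solution.

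### 4.3. Discussion

The example shows that the $C^\infty$ regularity asserted in [5, Lemma A.3] does not hold in general. Our proof needs no smoothness in advance, which allows us to work in $\mathcal H$. This also supplies the completeness required by the fixed point theorem: the space of positive $C^2$ functions used in [5, Proposition A.1] is not complete in its weighted supremum metric.

## Appendix A. Proof of Theorem 3.1

Let $\nu(dy)=\mathbb E[e^{-\beta T_1};\,Y_{T_1}\in dy]$, a finite measure on $(0,\infty)$, and define the one-step operator
$$Rf(x)=\mathbb E^x[e^{-\beta T_1}f(X_{T_1})]=\int_0^\infty f(xy)\,\nu(dy).$$
Since $T_1$ is exponential and independent of $X$, equation (4) reads $G=RV$. We show that

- the value $J_p$ is the Neumann series of this equation (Lemma A.1);
- the operator $R$ inverts $\lambda^{-1}(\beta+\lambda-\mathcal L)$ (Lemma A.2).

Both facts come from the moments of $\nu$. The quadratic
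$$Q(z)=\tfrac12\sigma^2z(z-1)+\mu z-(\beta+\lambda)$$
is negative at $0$ and at $1$. Hence $Q(z)=\frac12\sigma^2(z-a)(z-b)$ with $b<0$ and $a>1$. For complex $z$ with $0\le\operatorname{Re}z\le1$, the Gaussian moment generating function gives
$$\int_0^\infty y^z\,\nu(dy)=\int_0^\infty\lambda e^{-(\beta+\lambda)t}\,\mathbb E[Y_t^z]\,dt=\int_0^\infty\lambda e^{tQ(z)}\,dt=-\frac{\lambda}{Q(z)},\tag{6}$$
where Fubini's theorem applies because $Q(\operatorname{Re}z)<0$. Since $|f(xy)|\le\|f\|(1+xy)$, the cases $z=0$ and $z=1$ show that $R$ maps $\mathcal H$ into itself, with
$$\|Rf\|\le q\|f\|,\qquad q=\max\left\{\frac{\lambda}{\lambda+\beta},\frac{\lambda}{\lambda+\beta-\mu}\right\}<1.\tag{7}$$

**Lemma A.1.** *For every Borel $p:(0,\infty)\to[0,1]$, the function $J_p$ is the unique $f\in\mathcal H$ such that $f=R(pg+(1-p)f)$.*

*Proof.* Put $Sf=R((1-p)f)$, so that the equation is $(I-S)f=R(pg)$. By (7) we have $\|S\|\le q<1$. The equation therefore has a unique solution in $\mathcal H$, namely $\sum_{n\ge1}S^{n-1}R(pg)$. On the other hand,
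$$\begin{aligned}\mathbb E^x[e^{-\beta T_n}g(X_{T_n});\,N=n]&=\mathbb E^x\Big[e^{-\beta T_n}(pg)(X_{T_n})\prod_{j=1}^{n-1}\big(1-p(X_{T_j})\big)\Big]\\&=S^{n-1}R(pg)(x).\end{aligned}$$
The first equality integrates out $U_1,\dots,U_n$. The second integrates out the independent, identically distributed pairs $(T_j-T_{j-1},\,Y_{T_j}/Y_{T_{j-1}})$ for $j=n,\dots,1$, where $T_0=0$. Summing over $n$ identifies the series with (2). □

**Lemma A.2.** *For every $v\in\mathcal H$, the function $Rv$ is the unique solution $u\in\mathcal H$ of*
$$\mathcal Lu-(\beta+\lambda)u=-\lambda v.\tag{8}$$
*If $v$ is continuous then $Rv$ is $C^2$ and (8) holds everywhere.*

*Proof.* Let $k=2\lambda/(\sigma^2(a-b))$. For purely imaginary $z$, partial fractions in (6) give
$$\int_0^\infty y^z\,\nu(dy)=\frac{k}{a-z}+\frac{k}{z-b}=k\int_1^\infty y^{z-a-1}\,dy+k\int_0^1y^{z-b-1}\,dy.$$
These are Fourier transforms in the variable $\log y$, and a finite measure is determined by its Fourier transform. So $\nu$ has density $ky^{-a-1}$ on $(1,\infty)$ and $ky^{-b-1}$ on $(0,1)$. Consequently $Rv=k(A+B)$, where
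$$A(x)=x^a\int_x^\infty y^{-a-1}v(y)\,dy,\qquad B(x)=x^b\int_0^xy^{-b-1}v(y)\,dy.$$

Write $D=x\frac{d}{dx}$, so that the left side of (8) is $Q(D)u$. The functions $A$ and $B$ are locally absolutely continuous, and almost everywhere
$$DA=aA-v,\qquad DB=bB+v.$$
Adding gives $D(Rv)=k(aA+bB)$. The right side is locally absolutely continuous, so $Rv$ is $C^1$ with a locally absolutely continuous derivative. Moreover $(D-b)Rv=k(a-b)A$, and hence almost everywhere
$$Q(D)Rv=\tfrac12\sigma^2k(a-b)\,(D-a)A=-\lambda v.$$
If $v$ is continuous then $A$ and $B$ are $C^1$, so $Rv$ is $C^2$ and these identities hold everywhere.

The difference $d$ of two solutions satisfies $Q(D)d=0$. Thus $d''$ agrees almost everywhere with a continuous function, and $d$ is a classical solution of this Euler equation. Therefore $d=C_1x^a+C_2x^b$. As $a>1$ and $b<0$, this belongs to $\mathcal H$ only if $C_1=C_2=0$. □

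*Proof of Theorem 3.1.* Fix any candidate $G$ and define $p$ and $V$ by (3). Then $p$ is a fixed Borel function, even when $c=G$, and $V\in\mathcal H$ whenever $G\in\mathcal H$. Consider the condition
$$G\in\mathcal H\quad\text{and}\quad G=RV.\tag{9}$$

First, (9) implies $G(0+)=0$. Indeed, $\ell=\limsup_{x\downarrow0}|G(x)|$ is finite, and $|G(x)|\le\int(g+|G|)(xy)\,\nu(dy)$. For $x\le1$ the integrand is bounded by the $\nu$-integrable function $(\|g\|+\|G\|)(1+y)$. Since $g(0+)=0$, the reverse Fatou lemma gives $\ell\le q\ell$, so $\ell=0$.

Hence (9) holds if and only if $G$ solves Problem 2. By Lemma A.1, it holds if and only if $G$ solves Problem 1. Since (5) is (8) with $u=G$ and $v=V$, Lemma A.2 shows that it holds if and only if $G$ solves Problem 3. So the three problems have the same solutions, and Lemma A.2 also gives the assertion about continuous $V$.

It remains to show that there is exactly one solution. If $c\in\{w,h\}$ then $p$ does not involve $G$, and Problem 1 has the single solution $J_p$. If $c=G$ then (9) says that $G$ is a fixed point of $f\mapsto R\Upsilon(g,f)$ in the closed set $\{f\in\mathcal H:f\ge0\}$. The map preserves this set because $0\le\Upsilon(g,f)\le g+f$. By (7) and Hypothesis 1,
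$$\|R\Upsilon(g,f_1)-R\Upsilon(g,f_2)\|\le q\|f_1-f_2\|.$$
Banach's fixed point theorem now gives exactly one solution. □
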